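# THE COST OF SEPARATE VALIDATION DATA - A CONSERVATION LAW

Claude

*Autonomous unpublished manuscript*

**Keywords.** System Identification, Structure Selection, Validation Data, Asymptotic Efficiency.

## Abstract

A model set can be decomposed into model structures in many ways. We ask which decomposition predicts best when the parameters are estimated from one half of the data and the structure is selected on the other half. We show that none is better than any other. For an arbitrary decomposition, and outside a null set of best models, the accumulated excess prediction error is with probability one asymptotically twice that of the estimate based on unsplit data. We also find the exact cost of an unequal split, and the sharp lower bound when the structures may change with the data length.

## 1 Introduction

In hierarchical identification, one model is fitted within each structure, and the fitted models are then compared on separate validation data. Johansen and Weyer [1] proved that the expected prediction error of the selected model tends to the best value in the model set, also when there are infinitely many structures. They regard the need for more data as the main weakness of the procedure, and they leave the choice of the split open for lack of accurate convergence rates.

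The decomposition into structures is taken as given in [1], but it is a design choice. The pole of a Laguerre model, or the width of a basis function, can be treated either as a parameter or as part of the structure. Structures can also be defined by norm bounds or by word lengths, and they may overlap. Since the selected model depends on both parts of the data, one may hope that a clever decomposition recovers some of what is lost by splitting. One may equally fear that a rich decomposition overfits the validation data. Our question is how much can be gained or lost in this way.

Let $\hat\theta_n$ be the model identified from $n$ observations, $\overline V$ the expected squared prediction error, and $\theta^\star$ the best model. We study the accumulated excess error

$$\mathcal E_N=\sum_{n\le N}\left(\overline V(\hat\theta_n)-\overline V(\theta^\star)\right)\tag{1}$$

For the ordinary prediction error estimate, $\mathcal E_N\sim c\log N$, where $c=\sigma^2d$ in the standard case of $d$ parameters and noise variance $\sigma^2$, cf. [2]. For Gaussian ARMA systems, Rissanen [3] showed that this can be improved only on a null set of parameters.

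Our main result is that an equal split gives $\mathcal E_N\sim 2c\log N$ for every decomposition and almost every $\theta^\star$. This is also what one obtains by discarding the validation data. A decomposition can gain at particular data lengths, but the gain is paid back at others, much as in Bode's sensitivity integral. For an unequal split, $c$ is divided into a parametric and a structural share, and each share is charged to one part of the data. If the decomposition may depend on $n$, the factor 2 can be reduced. We determine the best factor, which is at most $1+1/(2d)$.

Earlier quantitative results are mostly oracle inequalities. They cover finitely many structures with independent data [4] or Markov data [5], and models that depend on tuning parameters in a Lipschitz manner [6]. Their remainders are at least of the same order as the excess error studied here, so they do not determine its constant. Splits that optimize upper bounds are proposed in [7, 8], and limit distributions in the presence of continuous tuning parameters are derived in [9]. The closest work known to us is that of Amari et al. [10], who calculated the $1/n$ term and the best split for early stopping. The results below give exact constants with no restriction on the number, shape or overlap of the structures.

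Section 2 contains the assumptions and three lemmas. The two theorems are stated and proved in section 3, and section 4 concludes.

## 2 Main Assumptions and Preliminary Results

The model set is parameterized by a compact set $\Theta\subset R^d$. Each $\theta\in\Theta$ defines a possibly non-linear predictor with prediction error $\varepsilon_t(\theta)$, and we write $h_t(\theta)=\|\varepsilon_t(\theta)\|^2$.

**Assumption M1.** For each data length $n$, the structures form a deterministic family $\{\Theta_S\mid S\in\mathcal S_n\}$ of non-empty subsets of $\Theta$, whose union is dense in $\Theta$. □

We call this a *decomposition*, and say that it is *fixed* if it does not depend on $n$. The family may be uncountable, and its members need not even be measurable. The next three assumptions do not involve the decomposition.

**Assumption S1.** With probability one, $n^{-1}\sum_{t\le n}h_t$ converges uniformly on $\Theta$ to a continuous deterministic function $\overline V$. This function has a unique minimizer $\theta^\star$, which is interior to $\Theta$. □

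**Assumption S2.** On a ball around $\theta^\star$, the functions $h_t$ and $\overline V$ are twice continuously differentiable, and $n^{-1}\sum_{t\le n}\nabla^2h_t\to\nabla^2\overline V$ uniformly with probability one. The matrix $H=\frac12\nabla^2\overline V(\theta^\star)$ is positive definite. □

**Assumption S3.** Let $\xi_t=-\frac12H^{-1}\nabla h_t(\theta^\star)$. On a possibly enlarged probability space there is a Brownian motion $W$ with covariance matrix $\Sigma>0$ such that $\sum_{t\le n}\xi_t=W_n+o(\sqrt n)$ with probability one. □

The true system need not belong to the model set. Conditions for the uniform convergence in S1 are given in [1].

As an example, let $h_t(\theta)$ be a time-invariant function of $\theta$ and of the present and past values of an i.i.d. noise sequence. Suppose $h_t$, and near $\theta^\star$ its first two derivatives, are continuous in $\theta$ with integrable suprema. The limits in S1 and S2 then follow from the ergodic theorem. Suppose also that $\xi_t$ has a fourth moment and a positive definite long-run covariance, and that replacing the noise value $j$ steps back by an independent copy changes $\xi_t$ by an amount that is exponentially small in $j$, in $L^4$. Under this form of exponential forgetting, S3 holds with error $O(n^{1/2-\gamma})$ for some $\gamma>0$, see [11, 12].

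Throughout, $|x|^2=x^THx$, and $\operatorname{dist}$ refers to this norm. We let $G\sim N(0,\Sigma)$ and

$$c=E|G|^2=\operatorname{tr}(H\Sigma)$$

For a single-output system in the model set, $\Sigma=\sigma^2H^{-1}$ and $c=\sigma^2d$. The letter $C$ denotes constants that do not depend on the data length.

We shall use the logarithmic average

$$\langle u_n\rangle_N=\frac1{L_N}\sum_{n\le N}\frac{u_n}n,\qquad L_N=\sum_{n\le N}\frac1n$$

We write $u_n\preceq u_n'$ if $\limsup_N\langle u_n-u_n'\rangle_N\le0$, and $u_n\simeq u'_n$ if $\langle u_n-u_n'\rangle_N\to0$. Finitely many terms never affect these relations. The first lemma is the usual tool in almost sure central limit theory, cf. [13].

**Lemma 1** *If the random variables $U_n$ satisfy $|EU_mU_n|\le C\sqrt{m/n}$ for all $m\le n$, then $U_n\simeq0$ with probability one.*

*Proof.* Summing the bounds gives $E\langle U_n\rangle_N^2\le4C/L_N$. This is summable along $N_j=\lfloor e^{j^2}\rfloor$, so the averages tend to zero with probability one along $N_j$. The variable $j^{-2}\sum_{N_j<n\le N_{j+1}}|U_n|/n$ has second moment $O(j^{-2})$, and therefore also tends to zero with probability one. This takes care of the intermediate values of $N$. □

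The main difficulty is that the best model in a non-convex structure depends discontinuously on the data. We handle this with the value function penalty from bilevel programming [14]. For $0<\eta\le1$ and a non-empty set $T\subset R^d$, let

$$f_T(x,y)=\inf_{a\in T}\left\{|y-a|^2+\frac1\eta\left(|x-a|^2-\operatorname{dist}^2(x,T)\right)\right\}\tag{2}$$

For a family $\mathcal T$ of such sets, let

$$F(x,y)=\min\left\{|x-y|^2,\ \inf_{T\in\mathcal T}f_T(x,y)\right\}\tag{3}$$

Here $x$ represents the estimation data and $y$ the validation data. Observe that $f_T(x,y)\ge\operatorname{dist}^2(y,T)$ and $0\le F(x,y)\le|x-y|^2$.

**Lemma 2** *The following statements hold with an absolute constant $C$.*

1. *If $b\in T$ and $|x-b|^2\le\operatorname{dist}^2(x,T)+\delta$, then*
$$f_T(x,y)-\delta/\eta\ \le\ |y-b|^2\ \le\ f_T(x+\eta(x-y),y)+2\delta/\eta\tag{4}$$
2. *If $u=|x-x'|+|y-y'|$, then*
$$|F(x',y')-F(x,y)|\le C\eta^{-1}u\,(|x-y|+u)\tag{5}$$
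3. *If $H$ is replaced by $H'$, where $(1-\gamma)H\le H'\le(1+\gamma)H$ and $\gamma\le1/2$, then $F(x,y)$ changes by at most $C\eta^{-1}\gamma|x-y|^2$.*

*Proof.* Taking $a=b$ in (2) gives the left inequality in (4). For the right one, put $\tilde x=x+\eta(x-y)$. Then

$$|\tilde x-a|^2+\eta|y-a|^2=(1+\eta)|x-a|^2+\eta(1+\eta)|x-y|^2$$

so $b$ minimizes the left side over $a\in T$ to within $2\delta$. Hence

$$\eta f_T(\tilde x,y)\ge\eta|y-b|^2+|\tilde x-b|^2-\operatorname{dist}^2(\tilde x,T)-2\delta\ge\eta|y-b|^2-2\delta$$

For parts 2 and 3, a pair $(T,a)$ can affect $F(x,y)$ only if $|y-a|\le|x-y|$. In that case $\operatorname{dist}(x,T)\le|x-a|\le2|x-y|$. In part 2, each of the four distances in (2) and (3) changes by at most $u$. In part 3, each squared distance changes by a relative amount of at most $\gamma$. This bounds the increase of $F$. The decrease is bounded by exchanging the roles of the two points, or of the two matrices. □

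Let $F_n^\theta$ denote the function (3) for the magnified family $\{\sqrt n(\Theta_S-\theta)\mid S\in\mathcal S_n\}$. The next lemma shows that, on average, it depends only on $y-x$. Related almost-everywhere shift arguments appear in the theories of superefficiency [15] and tangent measures [16].

**Lemma 3** *There is a Lebesgue null set $\mathcal N\subset\Theta$, depending only on the decomposition, with the following property. For all $\theta\in\Theta\setminus\mathcal N$, all $H>0$, all rational $\eta\in(0,1]$, and all square integrable random vectors $X,Y$,*

$$EF_n^\theta(X,Y)\simeq EF_n^\theta(0,Y-X)\tag{6}$$

*Proof.* Fix $H,\eta,x,y$ with rational entries, and put $g_n(\theta)=F_n^\theta(0,y-x)$ for $\theta\in R^d$. By definition,

$$g_n(\theta+z/\sqrt n)=F_n^\theta(z,\,y-x+z)$$

The functions $g_n$ are uniformly bounded, so (5) shows that $g_n$ is Lipschitz with constant $C\sqrt n$. Let

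$$U_n(\theta)=g_n(\theta+x/\sqrt n)-g_n(\theta)=F_n^\theta(x,y)-F_n^\theta(0,y-x)$$

Choose a compactly supported Lipschitz probability density $\pi$ that is positive on $\Theta$. For $m\le n$, a change of variable gives

$$\int U_nU_m\pi\,d\theta=\int g_n(\theta)\left[(U_m\pi)(\theta-x/\sqrt n)-(U_m\pi)(\theta)\right]d\theta$$

This is $O(\sqrt{m/n})$, because $U_m\pi$ has Lipschitz constant $C\sqrt m$ and is supported in a fixed compact set. Lemma 1, applied under $\pi$, gives $U_n(\theta)\simeq0$ for almost every $\theta\in\Theta$.

Let $\mathcal N$ be the union of these countably many exceptional sets. The bounds in parts 2 and 3 of Lemma 2 are uniform in $n$, so outside $\mathcal N$ the conclusion extends to all $H,x,y$. Dominated convergence then gives (6). □

## 3 Structural and Parametric Identification

Of the $n$ observations, the first $l=l_n$ are used for estimation, the next $k=k_n\ge0$ are skipped, and the rest are used for validation. These lengths are deterministic, with $l/n\to\beta\in(0,1)$ and $k/n\to0$. The two criteria are

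$$V_n(\theta)=\frac1l\sum_{t=1}^lh_t(\theta),\qquad V_n'(\theta)=\frac1{n-l-k}\sum_{t=l+k+1}^nh_t(\theta)$$

**Assumption A1.** For some sequence $\tau_n\to0$, the parameter estimates $\hat\theta_{S,n}\in\Theta_S$ and the identified model $\hat\theta_n\in\{\hat\theta_{S,n}\mid S\in\mathcal S_n\}$ satisfy

$$V_n(\hat\theta_{S,n})\le\inf_{\theta\in\Theta_S}V_n(\theta)+\tau_n/n\quad\text{for all }S\in\mathcal S_n\tag{7}$$

$$V'_n(\hat\theta_n)\le\inf_{S\in\mathcal S_n}V'_n(\hat\theta_{S,n})+\tau_n/n\tag{8}$$

□

The procedure of [1] has $\beta=1/2$ and $\tau_n=0$. With $\tau_n>0$ the estimates always exist. Ties may be broken arbitrarily.

The decomposition will enter the results through the best approximations to $\theta^\star$ in the various structures. Let $A_n$ be the set of limits of convergent sequences $a_j\in\Theta_{S_j}$, $S_j\in\mathcal S_n$, for which

$$|\theta^\star-a_j|-\operatorname{dist}(\theta^\star,\Theta_{S_j})\to0$$

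By M1, $\theta^\star\in A_n$. Define

$$\rho_n(z)=n\operatorname{dist}^2(\theta^\star+z/\sqrt n,\,A_n),\qquad\phi_n(w)=E\rho_n(\sqrt w\,G)\tag{9}$$

Since $0\le\rho_n(z)\le|z|^2$, we may differentiate the Gaussian density under the integral sign. It follows that $\phi_n'$ and $\phi_n''$ are bounded on compact subsets of $(0,\infty)$, uniformly in $n$, and that

$$\phi_n'(w)=\frac1{2w}E\left[\rho_n(\sqrt w\,G)(R^2-d)\right],\qquad R=(G^T\Sigma^{-1}G)^{1/2}\tag{10}$$

Put $v_1=1/\beta$, $v_2=1/(1-\beta)$ and $v=v_1+v_2$. Both theorems rest on the relation

$$n\left(\overline V(\hat\theta_n)-\overline V(\theta^\star)\right)\ \simeq\ v_2c+\phi_n(v)-2v_2\phi_n'(v)\tag{11}$$

which is proved for $\theta^\star\notin\mathcal N$ in Lemma 5 below. The logarithmic average of its left side is $\mathcal E_N/L_N$.

**Theorem 1 (Conservation Law.)** *Suppose M1, S1–S3 and A1 hold, the decomposition is fixed, and $\theta^\star\notin\mathcal N$. Write $A=A_n$ and*

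$$p_N=\frac1{L_N}\sum_{n\le N}E\operatorname{dist}^2(\theta^\star+G/\sqrt n,\,A)$$

*Then $0\le p_N\le c$, and with probability one*

$$\frac{\mathcal E_N}{\log N}-\left(\frac{p_N}{\beta}+\frac{c-p_N}{1-\beta}\right)\to0\quad\text{as }N\to\infty\tag{12}$$

*Proof.* For real $s>0$, let $\chi(s)=sE\operatorname{dist}^2(\theta^\star+G/\sqrt s,A)$. Then $0\le\chi\le c$ and $p_N=\langle\chi(n)\rangle_N$. Differentiation as in (10) gives $|\chi'(s)|\le C/s$. Comparing sums with integrals, we get for each $w>0$

$$\sum_{n\le N}\frac{\chi(n/w)}n=\int_{1/w}^{N/w}\chi(s)\frac{ds}s+O(1)=\sum_{n\le N}\frac{\chi(n)}n+O(1)$$

Since $A$ does not depend on $n$, we have $\phi_n(w)=w\chi(n/w)$. Hence $\phi_n(w)\simeq w\chi(n)$ for every $w>0$.

The difference quotient $(\phi_n(v+\delta)-\phi_n(v))/\delta$ is therefore $\simeq\chi(n)$. It differs from $\phi_n'(v)$ by $O(\delta)$, uniformly in $n$. Letting $\delta\to0$ gives $\phi_n'(v)\simeq\chi(n)$. The right side of (11) is thus

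$$\simeq\ v_2c+(v-2v_2)\chi(n)=v_1\chi(n)+v_2(c-\chi(n))$$

which proves (12). □

The parametric share $p_N$ is deterministic and does not depend on the split. The decomposition can move cost from one part of the data to the other, but the two shares always add up to $c$.

**Corollary 1** *Under the assumptions of Theorem 1, with probability one all limit points of $\mathcal E_N/\log N$ lie between $c/\beta$ and $c/(1-\beta)$. If $\beta=1/2$, then*

$$\mathcal E_N/\log N\to2c\quad\text{w.p. 1}$$

□

Thus no fixed decomposition does better than the ordinary estimate from the longer part alone, and none does worse than the ordinary estimate from the shorter part.

Theorem 1 also determines the best split. Call $K$ the tangent cone of $A$ at $\theta^\star$ if $s\operatorname{dist}(\theta^\star+z/s,A)\to\operatorname{dist}(z,K)$ for all $z$ as $s\to\infty$. Dominated convergence and minimization over $\beta$ give:

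**Corollary 2** *Suppose in addition that $A$ has a tangent cone $K$ at $\theta^\star$. Then $p_N\to p=E\operatorname{dist}^2(G,K)$. If $0<p<c$, the limit of $\mathcal E_N/\log N$ is smallest when*

$$\frac{\beta}{1-\beta}=\sqrt{\frac p{c-p}}$$

*and it then equals $(\sqrt p+\sqrt{c-p})^2$.* □

If $\Sigma=\sigma^2H^{-1}$ and $K$ is convex, then $(c-p)/\sigma^2$ is the statistical dimension of $K$ in the sense of [17]. It equals $q$ for a $q$-dimensional subspace and $1/2$ for a half-line. The half-line gives the validation fraction $1/(1+\sqrt{2d-1})$, in agreement with the value found for early stopping in [10].

We now let the decomposition depend on $n$. The variable $R$ in (10) has the chi distribution with $d$ degrees of freedom. Define

$$J(r)=E\left(\min(R,r)-(1-\beta)R\right)^2,\qquad\kappa=\frac{\min_{r\ge0}J(r)}{d\beta(1-\beta)}$$

The derivative $J'(r)=2E[(r-(1-\beta)R)1_{R>r}]$ is negative at zero and positive for large $r$. The minimum is therefore attained at some $r^\star\in(0,\infty)$. Moreover, $J(r)\le E(r-(1-\beta)R)^2$. Taking $r=(1-\beta)ER$, and using that a chi variable has variance below $1/2$, we get

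$$0<\kappa\le\frac{1-\beta}{2\beta d}$$

**Theorem 2** *Suppose M1, S1–S3 and A1 hold, and $\theta^\star\notin\mathcal N$. Then*

$$\liminf_{N\to\infty}\ \mathcal E_N/\log N\ \ge\ (1+\kappa)c\quad\text{w.p. 1}\tag{13}$$

*The bound is sharp. Suppose $\Sigma=\sigma^2H^{-1}$, and let the structures be all finite subsets of $\Theta$ that are $\epsilon_n$-nets of $\Theta$ in the norm $|\cdot|$, where $\epsilon_n=\sigma r^\star\sqrt{v/n}$. Then $\mathcal E_N/\log N\to(1+\kappa)c$ with probability one.*

*Proof.* By (10) and $v_2/v=\beta$, the right side of (11) equals

$$v_2c-E\left[\rho_n(\sqrt v\,G)\,\omega(R)\right],\qquad\omega(s)=\beta(s^2-d)-1\tag{14}$$

The vector $G_0=G/R$ is independent of $R$, and $E|G_0|^2=c/d$. Given $G_0$, define $\psi(s)\ge0$ by

$$\rho_n(\sqrt v\,sG_0)=v|G_0|^2\psi(s)^2$$

Then $\psi(0)=0$, and $\psi$ has Lipschitz constant one. Let $s_0$ be the positive zero of $\omega$, and put $r=s_0-\psi(s_0)\ge0$. For $s\le s_0$ we have $\psi(s)\ge(s-r)_+$ and $\omega(s)\le0$. For $s\ge s_0$ both inequalities are reversed. Hence

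$$\psi(s)^2\omega(s)\le(s-r)_+^2\,\omega(s)\quad\text{for all }s\ge0$$

Integration by parts gives $E[g(R)(R^2-d)]=E[Rg'(R)]$ for $g(s)=(s-r)_+^2$. So, for fixed $r$,

$$E\left[(R-r)_+^2\omega(R)\right]=E\left[2\beta R(R-r)_+-(R-r)_+^2\right]=\beta^2d-J(r)$$

It follows that (14) is at least

$$v_2c-\frac{vc}d\left(\beta^2d-J(r^\star)\right)=(1+\kappa)c$$

which proves (13).

For the nets, we show that $A_n$ is the closed ball of radius $\epsilon_n$ around $\theta^\star$ once that ball lies in $\Theta$. Every net comes within $\epsilon_n$ of $\theta^\star$, so $A_n$ is contained in the ball. Conversely, let $|a-\theta^\star|<\epsilon'<\epsilon_n$. Choose a finite $(\epsilon_n-\epsilon')$-net within the set $\{\theta\in\Theta\mid|\theta-\theta^\star|\ge\epsilon'\}$, and add the point $a$. The result is an $\epsilon_n$-net of $\Theta$ whose point nearest to $\theta^\star$ is $a$. Boundary points of the ball are obtained as limits.

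Since now $|G_0|=\sigma$, we get $\psi(s)=(s-r^\star)_+$, and all the inequalities above become equalities. □

*Remarks.* Two examples show that neither the null set nor the accumulation over $n$ can be removed from Corollary 1. Let $y_t=\theta^\star+e_t$ with independent $N(0,1)$ noise, and use the predictor $\hat y_t=\theta\in[-1,1]$. Take $\beta=1/2$, so that $c=1$ and $\kappa\approx0.19$. Let $X,Y$ be independent $N(0,2)$ variables.

First, take the two structures $\{0\}$ and $\Theta$, with $\theta^\star=0$. Then $\sqrt n\,\hat\theta_n$ tends in law to $X1_{|Y-X|<|Y|}$, whose mean square is below 2. The familiar benefit of selecting a true structure of lower dimension thus belongs to the null set.

Second, let $n_j=4^{j^2}$ and $\epsilon_j=2r^\star/\sqrt{n_j}$. Consider the fixed decomposition into the grids $\Theta\cap2\epsilon_j(\mathbb Z+i/j)$, where $j\ge1$ and $0\le i<j$. At $n=n_j$, measure lengths in units of $n^{-1/2}$. The estimates from level $j$ fill the interval of half-width $2r^\star$ around the mean of the estimation data, with mesh tending to zero. Those from higher levels lie in the same interval. The lower levels contain $O(j^2\sqrt{n_{j-1}})$ points, so by the Borel–Cantelli lemma almost every $\theta^\star$ is eventually more than $j$ units away from all of them.

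Along $n_j$, therefore, $\sqrt n(\hat\theta_n-\theta^\star)$ tends in law to the point of $[X-2r^\star,X+2r^\star]$ nearest to $Y$. Since $X+Y$ and $Y-X$ are independent, its mean square is $1+4J(r^\star)=1+\kappa\approx1.19$. The logarithmic average over all $n$ is nevertheless 2.

It remains to prove (11). With $W$ from S3, put

$$X_n=\frac{\sqrt n}{l}W_l,\qquad Y_n=\frac{\sqrt n}{n-l-k}(W_n-W_{l+k})$$

From now on, $X\sim N(0,v_1\Sigma)$ and $Y\sim N(0,v_2\Sigma)$ are independent.

**Lemma 4** *Let $g_n:R^{2d}\to R$ be deterministic functions with $|g_n(0)|\le C$ and*

$$|g_n(z)-g_n(z')|\le C(1+\|z\|+\|z'\|)\|z-z'\|$$

*Then $g_n(X_n,Y_n)\simeq Eg_n(X,Y)$ with probability one.*

*Proof.* The variables $U_n=g_n(X_n,Y_n)-Eg_n(X_n,Y_n)$ are bounded in $L^2$. If $m\le l_n$, replace $W_l$ by $W_l-W_m$ in $X_n$. This changes $X_n$ by $O(\sqrt{m/n})$ in $L^4$, and hence $U_n$ by $O(\sqrt{m/n})$ in $L^2$. The modified variable is independent of $U_m$, so $|EU_mU_n|\le C\sqrt{m/n}$. For $l_n<m\le n$ the same bound holds because $m/n$ is bounded away from zero. Lemma 1 gives $U_n\simeq0$.

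Finally, $(X_n,Y_n)$ is distributed as $(\alpha_nX,\alpha_n'Y)$ with $\alpha_n,\alpha_n'\to1$. Therefore $Eg_n(X_n,Y_n)-Eg_n(X,Y)\to0$. □

**Lemma 5** *Suppose M1, S1–S3 and A1 hold, and $\theta^\star\notin\mathcal N$. Then (11) holds with probability one.*

*Proof.* Lemma 4 will be used only countably many times, so we may argue on a single event of probability one. Let $B_n=1+|X_n|+|Y_n|$. Then $B_n=o(\sqrt n)$. By Lemma 4, $\langle B_n^2\rangle_N$ is bounded, so every term of order $o(B_n^2)$ is $\simeq0$. Write $F_n=F_n^{\theta^\star}$ and

$$T_S=\sqrt n(\Theta_S-\theta^\star),\qquad b_S=\sqrt n(\hat\theta_{S,n}-\theta^\star),\qquad\hat a_n=\sqrt n(\hat\theta_n-\theta^\star)$$

The empirical counterpart of $\rho_n$ is

$$\hat\rho_n(y)=\inf_{S\in\mathcal S_n}|y-b_S|^2$$

*Step 1. Reduction to nearest points.* Let $Q_n(a)=n\left(V_n(\theta^\star+a/\sqrt n)-V_n(\theta^\star)\right)$. By S3, $\nabla Q_n(0)=-2H(X_n+o(1))$. By S2 and Taylor's formula, for every constant $C$,

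$$\sup_{|a|\le CB_n}\left|Q_n(a)-|X_n-a|^2+|X_n|^2\right|=o(B_n^2)\tag{15}$$

There is also a small ball around $\theta^\star$ such that, for large $n$,

$$Q_n(a)\ge\tfrac12|a|^2-2B_n|a|$$

whenever $\theta^\star+a/\sqrt n$ lies in the ball. Outside the ball, S1 gives $Q_n(a)\ge\gamma n$ for some $\gamma>0$ and all large $n$.

Consider any set $T\subset\sqrt n(\Theta-\theta^\star)$ with $\operatorname{dist}(0,T)\le6B_n$, and any $b\in T$ with $Q_n(b)\le\inf_TQ_n+\tau_n$. By (15), $Q_n(b)\le CB_n^2$, and the two lower bounds then force $|b|=O(B_n)$. We may thus apply (15) both to $b$ and to points of $T$ that are almost nearest to $X_n$. Uniformly in $T$ and $b$, this gives

$$|b|=O(B_n),\qquad|X_n-b|^2\le\operatorname{dist}^2(X_n,T)+o(B_n^2)\tag{16}$$

Since $(n-l-k)/n\to1-\beta>0$, the uniform limits in S1 and S2 also hold for $V_n'$, and its scaled gradient is $-2H(Y_n+o(1))$. So (16) holds for $V_n'$ as well, with $Y_n$ in place of $X_n$.

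For large $n$, M1 provides a structure with $\operatorname{dist}(X_n,T_S)\le1/n$. By (7) and (16),

$$\inf_S|X_n-b_S|=o(B_n)\tag{17}$$

We can therefore apply the validation version of (16) to $T=\{b_S\mid S\in\mathcal S_n\}$. By (8),

$$|\hat a_n|=O(B_n),\qquad|Y_n-\hat a_n|^2\le\hat\rho_n(Y_n)+o(B_n^2)\tag{18}$$

Taylor expansion of $\overline V$ now shows that the left side of (11) is $|\hat a_n|^2+o(B_n^2)$.

*Step 2. The average of $\hat\rho_n$.* For rational $\lambda\in[1/2,2]$, put $w_\lambda=v_1+\lambda^2v_2$. We claim that

$$\hat\rho_n(\lambda Y_n)\simeq\phi_n(w_\lambda)\tag{19}$$

Fix a rational $\eta\in(0,1]$. Let $y=\lambda Y_n$ and $\tilde X_n=X_n+\eta(X_n-y)$, so that $|y|\le2B_n$ and $|X_n-y|\le|\tilde X_n-y|\le4B_n$.

If $\operatorname{dist}(0,T_S)\le6B_n$, then (16) allows us to use (4) with $x=X_n$, $b=b_S$ and $\delta=o(B_n^2)$. For all other structures, both $|y-b_S|^2$ and $f_{T_S}(\cdot,y)$ exceed $16B_n^2$, and hence exceed the first term in (3) at both $(X_n,y)$ and $(\tilde X_n,y)$. Also, (17) gives $\hat\rho_n(y)\le|\tilde X_n-y|^2+o(B_n^2)$. Taking infima over $S$, we obtain

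$$F_n(X_n,y)-o(B_n^2)\ \le\ \hat\rho_n(y)\ \le\ F_n(\tilde X_n,y)+o(B_n^2)\tag{20}$$

The deterministic counterpart is

$$F_n(0,z)\le\rho_n(z)\le F_n(-\eta z,z)\tag{21}$$

For the left inequality, apply (4) with $x=0$ along the sequences that define $A_n$, where $\delta\to0$. For the right inequality, choose in each $\Theta_S$ a convergent sequence whose distance to $\theta^\star$ tends to the infimum. Its limit lies in $A_n$, so (4) gives $\rho_n(z)\le f_{T_S}(-\eta z,z)$. The first term in (3) is covered by $\rho_n(z)\le|z|^2$.

Let $D=\lambda Y-X$, which is distributed as $\sqrt{w_\lambda}\,G$. By (5), Lemma 4 applies to both bounds in (20). Using (20), Lemma 4, (6) and (21) in turn,

$$\hat\rho_n(\lambda Y_n)\preceq EF_n(X-\eta D,\lambda Y)\simeq EF_n(0,(1+\eta)D)\le\phi_n\left((1+\eta)^2w_\lambda\right)$$

Similarly, with $D'=D/(1+\eta)$ and two applications of (6),

$$\hat\rho_n(\lambda Y_n)\succeq EF_n(X,\lambda Y)\simeq EF_n(0,D)\simeq EF_n(-\eta D',D')\ge\phi_n\left((1+\eta)^{-2}w_\lambda\right)$$

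The derivatives $\phi_n'$ are locally bounded, uniformly in $n$. Letting $\eta\to0$ therefore proves (19).

*Step 3. The average of $|\hat a_n|^2$.* Expanding the squares gives

$$(\lambda-1)\left(|\hat a_n|^2-\lambda|Y_n|^2\right)=\lambda|Y_n-\hat a_n|^2-|\lambda Y_n-\hat a_n|^2$$

By (18), and because $\hat a_n$ is one of the points $b_S$, the right side is at most

$$\lambda\hat\rho_n(Y_n)-\hat\rho_n(\lambda Y_n)+o(B_n^2)$$

Lemma 4 gives $|Y_n|^2\simeq v_2c$. For $\lambda>1$, it then follows from (19) that

$$|\hat a_n|^2\ \preceq\ \lambda v_2c+\frac{\lambda\phi_n(v)-\phi_n(w_\lambda)}{\lambda-1}$$

For $\lambda<1$ the relation is reversed. By the bounds on $\phi_n'$ and $\phi_n''$, the right side equals

$$v_2c+\phi_n(v)-2v_2\phi_n'(v)+O(|\lambda-1|)$$

uniformly in $n$. Letting $\lambda\to1$ from both sides gives (11). □

With $l=n$, $Y_n=0$ and the single structure $\Theta$, (16) and the argument of Lemma 4 also give the benchmark $\mathcal E_N\sim c\log N$ for unsplit data under S1–S3.

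## 4 Conclusions

We have determined the accumulated cost of separate validation data for every decomposition of a smooth finite-dimensional model set. For a fixed decomposition and an equal split, the cost is a factor of exactly two. For other splits, the decomposition matters only through the way it divides the constant $c$ between the two parts of the data. Structures that change with the data length can reduce the factor to $1+\kappa$, and no further.

As with Rissanen's bound, the results exclude a null set of best models. This set may contain the systems that lie exactly in a structure of lower dimension. The results concern the procedure of [1], in which the selected model is not re-estimated from the full data sequence.
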